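\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[lemma]{Remark}
\numberwithin{equation}{section}

\title[Minimax rates on data-dependent domains]{Spectral-norm minimax rates for Gaussian processes observed on data-dependent domains}
\author{Claude}
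\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A stationary Gaussian process on $\Z^d$ with H\"older spectral density is observed on a subset of a cube. The subset may have been chosen after inspecting the realization, subject only to a lower bound on its cardinality and an upper bound on its perimeter. We determine the minimax spectral-norm risk of covariance estimation up to constant factors, for every dimension and order of smoothness, provided that the perimeter bound exceeds the isoperimetric minimum by a dimensional factor. In dimension two the rate contains an iterated logarithm. For domains that fill half of the cube and have comparable perimeter, selection leaves the rate unchanged if $d\le2$ and costs a power of the sample size if $d\ge3$. We also obtain the sharp rate under adversarial outliers. Finally, for $C^2$ densities in the plane, we show that selection makes the standard Slepian multi-taper estimator polynomially suboptimal, for every preassigned integer time-bandwidth product.
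\end{abstract}
\maketitle

\section{Introduction}
Consider a real, centered, stationary Gaussian process $X=\{X_k:k\in\Z^d\}$, with covariance matrix $\Sigma$ and spectral density $S$:
\[
\Sigma_{k,k'}=\E\{X_kX_{k'}\}=\int_{[0,1]^d}S(\xi)e^{-2\pi i\langle\xi,k-k'\rangle}\,d\xi .
\]
We wish to recover $\Sigma$ from the values of one realization on a finite \emph{acquisition domain} $\Omega\subset\Z^d$. The error of an estimator is measured by $\|S-\widehat S\|_\infty$, which is the spectral norm of $\Sigma-\widehat\Sigma$. We fix $s>0$ and let $\cS$ be the class of even, nonnegative, $\Z^d$-periodic functions with $\|S\|_{C^s}\le1$.\footnote{That is, the partial derivatives up to order $\lfloor s\rfloor$ are continuous and bounded by $1$, and, if $s\notin\mathbb N$, those of order $\lfloor s\rfloor$ are $(s-\lfloor s\rfloor)$-H\"older with constant $1$. Unless otherwise stated, the constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on $d$ and $s$.}

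For an interval of $N$ integers, the minimax mean squared error is of order $(\log N/N)^{2s/(2s+1)}$ \cite{crz}. Romero and Speckbacher \cite{rs}, building on \cite{abro,anro}, proved that Thomson's multi-taper estimator \cite{th} attains this rate when $s=2$. They also bounded its risk on general domains in terms of their cardinality, perimeter and diameter. Minimax rates for domains on the sphere were recently found in \cite{mrs}.

All these results concern a domain that is fixed in advance. Irregular domains, however, are often drawn by looking at the data: one cuts out the parts of a micrograph that seem to contain particles, the bright spots of a sky map, or the stretches of a recording that look disturbed. The retained samples then need not be Gaussian or have covariance $\Sigma$, and the rule that produced $\Omega$ is rarely known. What remains visible is the geometry of $\Omega$.

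The goal of this article is to find out what this geometry alone can guarantee. We determine the minimax risk when $\Omega$ is selected by an arbitrary unknown rule, as a function of its cardinality, its perimeter, and the size of the field of view from which it was selected.

\section{Results}
\subsection{Data-dependent acquisition domains}
The \emph{field of view} is $\Lambda=\{0,\dots,n-1\}^d$, with $N=n^d\ge3$ points. We write $N_\Omega$ for the cardinality of a set $\Omega$ and $\chi_\Omega$ for its indicator. A \emph{boundary edge} of $\Omega$ is a pair of nearest neighbors of $\Z^d$ with exactly one point in $\Omega$, and the \emph{digital perimeter} $N_{\partial\Omega}$ is the number of boundary edges. For integers $1\le V<N$ and $P\ge1$, let
\[
\cA(V,P)=\{\Omega\subseteq\Lambda:\ N_\Omega\ge V,\ N_{\partial\Omega}\le P\}.
\]
An estimator assigns to each $\Omega\subseteq\Lambda$ a function $\widehat S_\Omega$ that depends measurably on $X_{|\Omega}$. If $\cA(V,P)\neq\emptyset$, the minimax risk is
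\begin{equation}\label{eq:risk}
\cR(V,P)=\inf_{\widehat S}\ \sup_{S\in\cS}\ \E\Big\{\max_{\Omega\in\cA(V,P)}\|S-\widehat S_\Omega\|_\infty^2\Big\}.
\end{equation}
Placing the maximum inside the expectation is the same as taking the worst case over all rules, randomized or not, that select $\Omega\in\cA(V,P)$ after seeing $X$.

\subsection{Minimax rates}
Set
\[
m=\min\{V,N-V\},\qquad p=\min\{P,m\},\qquad
\kappa=\begin{cases}\log\log(16m/p),&d=2,\\ 1,&d\ne2,\end{cases}
\]
and define $\delta=\delta(V,P)>0$ by
\begin{equation}\label{eq:delta}
\delta^2=\frac{\log N}{V}+\Big(\frac pV\Big)^d\log\frac NV+\kappa\Big(\frac pV\Big)^2 .
\end{equation}

\begin{theorem}\label{thm:main}
Let $d\ge1$ and $s>0$, and assume that
\begin{equation}\label{eq:slack}
P\ge d\,2^{d+2}\,V^{1-1/d}.
\end{equation}
Then
\[
\cR(V,P)\asymp\min\{1,\delta^2\}^{\frac{2s}{2s+d}} .
\]
\end{theorem}

By the isoperimetric inequality, $\cA(V,P)$ is empty unless $P\ge2dV^{1-1/d}$. Condition \eqref{eq:slack} thus asks for a constant factor of room. It is used only in the lower bound. The upper bound holds in the following stronger form.

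\begin{theorem}\label{thm:upper}
There is an estimator with values in $[0,1]$, depending only on $d$, $s$ and $n$, with the following property. For every $S\in\cS$, with probability at least $1-1/N$,
\[
\|S-\widehat S_\Omega\|_\infty^2\lesssim\min\{1,\delta(V,P)^2\}^{\frac{2s}{2s+d}}
\]
holds simultaneously for all $V$, $P$ and all $\Omega\in\cA(V,P)$.
\end{theorem}

\begin{rem}[\emph{The three terms}]
The first term of \eqref{eq:delta} is the sampling error. The second comes from keeping only the most misleading cubes of side about $V/p$. The third comes from cutting holes. For $d\ge3$ the most harmful holes are single points. For $d=2$, holes of all sizes between $1$ and $m/p$ are about equally harmful, and combining them produces the factor $\kappa$.

For example, let $V=\lceil N/2\rceil$ and $P=\lceil\epsilon N\rceil$, with $0<\epsilon<1/4$ fixed and $n$ large. Then the risk does not tend to zero with $n$, and
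\[
\delta^2\asymp\epsilon\ \ (d=1),\qquad
\delta^2\asymp\epsilon^2\log\log(1/\epsilon)\ \ (d=2),\qquad
\delta^2\asymp\epsilon^2\ \ (d\ge3).
\]
\end{rem}

Substituting into \eqref{eq:delta} gives the following result for the perimeter regime of \cite[Corollary 2.2]{rs}.

\begin{corollary}\label{cor:regular}
Let $V=\lceil N/2\rceil$ and $d2^{d+2}n^{d-1}\le P\le C_*n^{d-1}$. Then, with constants that also depend on $C_*$,
\[
\cR(V,P)\asymp\Big(\frac{\log N}{N}\Big)^{\frac{2s}{2s+d}}\quad\text{if }d\le2,\qquad
\cR(V,P)\asymp\Big(\frac1{N^{2/d}}\Big)^{\frac{2s}{2s+d}}\quad\text{if }d\ge3 .
\]
\end{corollary}

\begin{rem}[\emph{The cost of selection}]
For $d\le2$ this is the rate for observations on all of $\Lambda$. For $d\ge3$ and $s=2$ it is $N^{-8/(d(4+d))}$. This is polynomially larger than the bound $(\log N/N^{1/d})^{4/3}$ that \cite{rs} gives for each fixed domain of the same class. Hence no estimator satisfies that bound on data-dependent domains.
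\end{rem}

When few samples are missing, our estimator does not need to know where they are. This yields the minimax rate for arbitrary outliers.

\begin{corollary}\label{cor:outliers}
Let $1\le m\le N/2$, and let $y$ range over the vectors of $\R^\Lambda$ that differ from $X_{|\Lambda}$ in at most $m$ entries. With the infimum taken over estimators that see only $y$,
\[
\inf_{\widehat S}\ \sup_{S\in\cS}\ \E\Big\{\sup_y\|S-\widehat S(y)\|_\infty^2\Big\}
\asymp\Big(\frac{\log N}{N}+\frac{m^2}{N^2}\Big)^{\frac{2s}{2s+d}} .
\]
\end{corollary}

In particular, the rate is unaffected if and only if $m\lesssim\sqrt{N\log N}$.

\subsection{Multi-tapering on data-dependent domains}
Let $\cP$ be the orthogonal projection of $\ell^2(\Z^d)$ onto the sequences with frequencies in $[-W/2,W/2]^d$, and let $\cT_\Omega=\chi_\Omega\cP\chi_\Omega$. Let $\Pi_\Omega$ project onto the span of the $K=\lceil N_\Omega W^d\rceil$ leading real eigenvectors of $\cT_\Omega$ (the Slepian tapers). The estimator studied in \cite{rs} is
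\[
\widehat S^{\mathrm{mt}}_\Omega(\xi)=\frac1K\big\|\Pi_\Omega\big(e^{-2\pi i\langle\xi,\cdot\rangle}X_{|\Omega}\big)\big\|^2 .
\]

\begin{prop}\label{prop:mt}
Let $d=s=2$, $V=\lceil N/2\rceil$ and $32n\le P\le N$. For every $W\in(0,1]$ with $nW\in\mathbb N$,
\[
\sup_{S\in\cS}\E\Big\{\max_{\Omega\in\cA(V,P)}\|S-\widehat S^{\mathrm{mt}}_\Omega\|_\infty^2\Big\}\gtrsim\frac PN .
\]
\end{prop}

For $P=32n$, the multi-taper risk is therefore at least of order $N^{-1/2}$, while the minimax risk is of order $(\log N/N)^{2/3}$. In contrast, on each fixed domain of this class multi-tapering is optimal up to a logarithmic factor \cite{rs}.

\subsection{Proofs}
Data-dependent missingness has been studied since \cite{rubin}, and appears in spatial statistics as preferential sampling \cite{dms}. Robust spectral estimation goes back to Kleiner, Martin and Thomson \cite{kmt}. The closest minimax results that we know concern independent samples: see \cite{lprt,ma} for means and \cite{ddklp} for regression. We have not found earlier minimax results for selection under a perimeter constraint.

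Our estimator computes tapered Fourier sums on blocks, as in Welch's method \cite{welch}. The sums are accumulated along the tree of dyadic cubes, and each partial sum is clipped in the manner of Huber \cite{huber}, at a level governed by the perimeter of its cube. The covering argument behind the boxing inequality \cite{gustin} then bounds the effect of the missing samples. The main difficulty is that the sharp rate requires thresholds so low that the bias due to clipping can far exceed the target accuracy. We therefore fit the exact expectations of the clipped statistics, and prove that these determine $S$ stably in the uniform norm. To stop errors from accumulating along the tree, the taper is supported on a Cantor-like set, a device known from concentration inequalities for mixing sequences \cite{mpr}.

For the lower bound we couple two processes so that they coincide on an admissible domain. This reduction is used in \cite{ddklp} for erasures counted by their number, and couplings with few disagreements are classical \cite{marton}. Here the disagreement set must have small perimeter, which in the plane requires a construction across all scales. Dimension two is critical for the same reason as in the Imry--Ma argument \cite{im}: the fluctuations of a sum over a square are comparable to its perimeter. The related problem of maximizing a white noise sum per unit of perimeter leads to a factor $(\log n)^{3/4}$ \cite{ls,dw}, whereas the factor relevant for estimation turns out to be $\sqrt\kappa$. The sampling term is treated with Fano's lemma, as in \cite{crz,rs}.

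\section{Conclusions}
The digital perimeter enters \cite{anro,rs} through the analysis of one particular estimator. Theorem \ref{thm:main} shows that, once the domain may depend on the data, the perimeter limits every estimator, and it gives the exact order of this limitation under \eqref{eq:slack}. Theorem \ref{thm:upper} gives a guarantee that can be read off the domain actually used, however that domain was obtained.

Our estimator requires the smoothness $s$ to be known, and its last step is a non-convex fit for which we make no claim of computational efficiency. Proposition \ref{prop:mt} does not cover multi-taper estimators with fewer tapers, or with a bandwidth chosen from $\Omega$. It would be interesting to know how close such variants can come to the optimal rate.

\section{Detailed proofs}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the norm of $L^2([0,1]^d)$, and $\|\cdot\|_{L^2}$ for that of random variables. A \emph{dyadic cube of level $j$} is a set $2^jk+\{0,\dots,2^j-1\}^d$ with $k\in\Z^d$. For $j\ge1$ it is the union of $2^d$ \emph{children} of level $j-1$. We use the following standard facts.

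\begin{enumerate}
\item[(F1)] (Jackson's theorem \cite{timan}.) For $S\in\cS$ and $g\ge1$, there is a real trigonometric polynomial with frequencies in $[-g,g]^d$ within uniform distance $Cg^{-s}$ of $S$.
\item[(F2)] (Gaussian concentration and Poincar\'e inequalities \cite{blm}.) Let $G$ be Gaussian with covariance at most $2I$, and let $F$ be smooth with $\|\nabla F\|\le\sigma$. Then $\operatorname{Var}F(G)\le2\E\|\nabla F(G)\|^2$ and $\P(|F(G)-\E F(G)|>v)\le2e^{-v^2/(4\sigma^2)}$.
\item[(F3)] (Gaussian interpolation.) If $G_t\sim\mathcal N(0,\Sigma_0+t\Delta)$ is nondegenerate and $F$ is smooth with bounded derivatives, then $\frac d{dt}\E F(G_t)=\frac12\E\sum_{k,k'}\Delta_{k,k'}\partial_k\partial_{k'}F(G_t)$.
\item[(F4)] (Kolmogorov--Rozanov \cite{kr}.) For jointly Gaussian vectors $G,G'$, the largest correlation between square integrable functions of $G$ and of $G'$ equals the largest correlation between linear functions.
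\end{enumerate}

\subsection{Construction of the estimator}
We use small constants $c_0,c_1\in(0,1/2)$ that depend only on $d$, a large constant $H\ge100$, and a small constant $\delta_0\in(0,1)$. They will be fixed in this order.

Fix $(V,P)$ with $\cA(V,P)\ne\emptyset$ and $\delta\le\delta_0$. Since $\delta<1$, we have $p<V$ and thus $p=\min\{P,N-V\}$. Let $L=2^l$ and $R_0$ be the largest powers of two not exceeding $\delta^{-2/(2s+d)}$ and $\max\{1,c_0m/p\}$, respectively, and let $R=2^r=\max\{L,R_0\}$. Then $L\ge2$ if $\delta_0$ is small, and
\begin{equation}\label{eq:R0}
\frac{c_0m}{2p}\le R_0\le\frac mp .
\end{equation}
Moreover $R\le n$. Indeed, $L^d\le\delta^{-2}\le V$. Also, every coordinate line that meets a set $\Omega\in\cA(V,P)$ contains at least two of its boundary edges, so $V\le nP/2$ and $m/p\le n$.

The clipping thresholds are
\[
T_j=\lambda\,2^{j(d-1)}\max\{1,2^j/R_0\},\qquad\text{where }\lambda=H\delta V/p .
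\]
Since $pR_0\le m\le V$,
\begin{equation}\label{eq:Tr}
T_r=\lambda R^d/R_0\ge H\delta R^d .
\end{equation}
Fix a smooth odd function $\psi$ with $0\le\psi'\le1$ and $|\psi''|\le2$, such that $\psi'=1$ on $[-1,1]$ and $\psi'=0$ outside $[-2,2]$. Let $\psi_j(y)=T_j\psi(y/T_j)$.

The taper is the indicator of the $L\Z^d$-periodic set
\[
A=\{k\in\Z^d:\ (k_i\bmod2^j)\ge2^{j/2}\ \text{ for all }1\le i\le d,\ j_0\le j<l\},
\]
where $j_0=j_0(d)$ satisfies $2d\sum_{j\ge j_0}2^{-j/2}\le10^{-4}$. Thus $A$ omits a fraction of at most $10^{-4}$ of each cube of level $l$. If $Q\ne Q'$ have level $j\in[j_0,l)$, then $A\cap Q$ and $A\cap Q'$ are at $\ell^\infty$-distance greater than $2^{j/2}$. Let $\mathcal U$ consist of the real and imaginary parts of the sequences $\chi_Ae^{2\pi i\langle\xi,\cdot\rangle}$ with $\xi\in L^{-1}\Z^d$, and let $\Theta=[-1,1]\cap N^{-1}\Z$.

Given $(u,\theta)\in\mathcal U\times\Theta$, we define functions of $x\in\R^\Lambda$, indexed by the dyadic cubes $Q\subseteq\Lambda$ of level $j\le r$, recursively:
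\begin{align*}
U_Q&=u_kx_k\quad\text{if }Q=\{k\},& U_Q&=\sum_{Q'\text{ child of }Q}Z_{Q'}\quad\text{if }j\ge1,\\
Y_Q&=U_Q\quad\text{if }j\ne l,& Y_Q&=L^{d/2}\big(\theta-\cos(L^{-d/2}U_Q)\big)\quad\text{if }j=l,
\end{align*}
and $Z_Q=\psi_j(Y_Q)$. The cosine plays the role of the square in a periodogram. All the scalar maps involved are $1$-Lipschitz, and different children involve different variables. Hence
\begin{equation}\label{eq:grad}
\|\nabla Z_Q\|\le\|\nabla Y_Q\|\le\|\nabla U_Q\|\le2^{jd/2}.
\end{equation}
Similarly, since $|\psi_j|\le2T_j$, if $x$ and $x'$ agree on $Q$ outside certain dyadic subcubes of levels $j_1,j_2,\dots$, then
\begin{equation}\label{eq:osc}
|Z_Q(x)-Z_Q(x')|\le4\sum_iT_{j_i}.
\end{equation}

Let $\cQ$ be the family of cubes of level $r$ contained in $\Lambda$. Let $\eta$ be standard Gaussian white noise, independent of $X$. For $S\in\cS$, the covariance of $X+\eta$ lies between $I$ and $2I$. By stationarity and periodicity,
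\[
M_{u,\theta}(S)=\E\{Z_Q(X+\eta)\}
\]
does not depend on $Q\in\cQ$. By (F3), it is continuous in $S$ for the uniform norm.

For $\Omega\in\cA(V,P)$, set $\beta=2^{-d-1}$ and
\[
\cG=\begin{cases}\cQ,&\text{if }N-V\le c_1N,\\ \{Q\in\cQ:N_{Q\setminus\Omega}\le\beta R^d\},&\text{otherwise.}\end{cases}
\]
We show below that $\cG\ne\emptyset$. The discrepancy between $x\in\R^\Lambda$ and $S'\in\cS$ is
\[
\cD(S')=\max_{u,\theta}\Big|\frac1{\#\cG}\sum_{Q\in\cG}Z_Q(x)-M_{u,\theta}(S')\Big| .
\]
Take $x=\chi_\Omega X+\eta$. Let $\widetilde S_\Omega$ be the first element of a fixed dense sequence in $(\cS,\|\cdot\|_\infty)$ that satisfies
\begin{equation}\label{eq:fit}
\cD(\widetilde S_\Omega)<\inf_{\cS}\cD+\delta R^d .
\end{equation}

To remove the dependence on $(V,P)$, we use for each nonempty $\Omega$ a pair that minimizes $\delta(V,P)$ subject to $\Omega\in\cA(V,P)$. If this minimum exceeds $\delta_0$, or if $\Omega=\emptyset$, we set $\widetilde S_\Omega=0$. Finally, we average over the auxiliary noise: $\widehat S_\Omega=\E\{\widetilde S_\Omega\mid X\}$.

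\subsection{Proof of upper bounds}
Set $t_j=2^{-jd/2}T_j$, $q_j=2e^{-t_j^2/16}$ and $\gamma=\sum_{j\ge0}\sqrt{q_j}$.

\begin{lemma}\label{lem:gamma}
We have $t_j\ge H/2$ for all $j$, and $\gamma\to0$ as $H\to\infty$, uniformly in $n$, $V$ and $P$.
\end{lemma}
\begin{proof}
The third term of \eqref{eq:delta} gives $\lambda\ge H\sqrt\kappa\ge H$. For $d\ge3$ it follows that $t_j\ge H2^{j/2}$. For $d=2$ it follows that $t_j\ge H\sqrt\kappa\max\{1,2^j/R_0\}$. There are at most $2e^\kappa$ levels with $2^j\le R_0$, and they contribute at most $3e^{\kappa(1-H^2/32)}$ to $\gamma$. For $d=1$, we have $\log(N/V)\ge\log(1+m/V)\ge m/(2V)$. The second term of \eqref{eq:delta} then gives $\lambda^2\ge H^2R_0/2$, so $t_j\ge\frac H2\,2^{|j-\log_2R_0|/2}$. In each case the claim follows by summation.
\end{proof}

The next lemma is the core of the upper bound.

\begin{lemma}\label{lem:stable}
The following holds for all sufficiently large $H$. If $S_0,S_1\in\cS$ and
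\[
\varepsilon:=\max_{u,\theta}|M_{u,\theta}(S_1)-M_{u,\theta}(S_0)|<T_r/8,
\]
then $\|S_1-S_0\|_\infty\lesssim L^{-s}+L^{d/2}R^{-d}\varepsilon$.
\end{lemma}
\begin{proof}
The constants in this proof do not depend on $H$, and we assume that $\gamma\le1$. Let $\Delta$ denote both the function $S_1-S_0$ and the corresponding difference of covariance matrices. Its spectral norm is $a=\|S_1-S_0\|_\infty\le1$. We may assume that $a\ge C_1L^{-s}$, with $C_1$ large.

\smallskip\noindent{\bf Step 1}. \emph{Choice of $u$ and $\theta$}.
Pick $\xi_0$ with $|\Delta(\xi_0)|=a$. By (F1), $\Delta$ is within $a/10$ of a trigonometric polynomial of degree at most $Ca^{-1/s}$. By Bernstein's inequality, the gradient of this polynomial is bounded by $Ca^{1-1/s}$. Hence $|\Delta-\Delta(\xi_0)|\le a/4$ on a ball of radius $ca^{1/s}\ge cC_1^{1/s}/L$ around $\xi_0$.

Let $\xi\in L^{-1}\Z^d$ be closest to $\xi_0$, let $B$ be a cube of level $l$, and let $v=L^{-d/2}\chi_Be^{2\pi i\langle\xi,\cdot\rangle}$. Then $\langle\Delta v,v\rangle$ is the average of $\Delta$ against the product Fej\'er kernel of order $L$ centered at $\xi$. If $C_1$ is large, this kernel has mass at least $9/10$ in the ball above, so $|\langle\Delta v,v\rangle|\ge a/2$. Since $\|v-\chi_Av\|\le1/100$, we get $|\langle\Delta\chi_Av,\chi_Av\rangle|\ge2a/5$. As $\Delta$ is real and symmetric, this quadratic form is the sum of those of the real and imaginary parts of $\chi_Av$. After exchanging $S_0$ and $S_1$ if necessary, we find $u\in\mathcal U$ with
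\begin{equation}\label{eq:w}
\langle\Delta w_B,w_B\rangle\ge a/5,\qquad\text{where }w_B=L^{-d/2}\chi_Bu .
\end{equation}
By periodicity, \eqref{eq:w} holds for every cube $B$ of level $l$.

The function $\theta\mapsto M_{u,\theta}(S_0)$ is nonpositive at $-1$, nonnegative at $1$, and Lipschitz with constant $R^dL^{-d/2}\le N$. So we can fix $\theta\in\Theta$ with $|M_{u,\theta}(S_0)|\le1\le T_r/8$.

Let $S_t=S_0+t\Delta\in\cS$ and $M(t)=M_{u,\theta}(S_t)$, for $0\le t\le1$. In Steps 2--4 we prove that
\begin{equation}\label{eq:slope}
|M(t)|\le T_r/4\quad\Longrightarrow\quad M'(t)\ge c\,aR^dL^{-d/2}.
\end{equation}
Fix such a $t$ and a cube $Q_*\in\cQ$. All cubes below are contained in $Q_*$, and all functions are evaluated at $X+\eta$, where $X$ has spectral density $S_t$.

\smallskip\noindent{\bf Step 2}. \emph{Clipping is rare}.
We claim that $|\E Y_Q|\le T_j/2$ for every cube $Q$ of level $j\le r$. For $j<l$ the function $Y_Q$ is odd, so its mean vanishes.

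For $l\le j\le r$, the means $y_j=\E Y_Q$ and $z_j=\E Z_Q$ depend only on $j$. By (F2) and \eqref{eq:grad},
\[
|z_j-\psi_j(y_j)|\le\E|Y_Q-y_j|\le\sqrt2\,T_j/t_j\le T_j/4 .
\]
Therefore $|z_j|\le T_j/4$ implies $|\psi_j(y_j)|\le T_j/2$, and hence $|y_j|\le T_j/2$. If $j>l$, then $2^j\le R=R_0$, so that $T_j=2^{d-1}T_{j-1}$. We then obtain $|z_{j-1}|=2^{-d}|y_j|\le T_{j-1}/4$. Since $z_r=M(t)$, the claim follows by downward induction. By (F2),
\begin{equation}\label{eq:rare}
\P(|Y_Q|>T_j)\le q_j .
\end{equation}

Write $\cL F=\sum_{k,k'}\Delta_{k,k'}\partial_k\partial_{k'}F$ and $\Gamma(F)=\langle\Delta\nabla F,\nabla F\rangle$. The chain rule gives
\begin{equation}\label{eq:chain}
\cL Z_Q=\psi_j'(Y_Q)\,\cL Y_Q+E_Q,\qquad\text{where }E_Q=\psi_j''(Y_Q)\,\Gamma(Y_Q).
\end{equation}
The function $\psi_j''$ vanishes on $[-T_j,T_j]$ and is bounded by $2/T_j\le2^{-jd/2}$. Thus \eqref{eq:grad} and \eqref{eq:rare} give
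\begin{equation}\label{eq:EQ}
\|E_Q\|_{L^2}\le a\,2^{jd/2}\sqrt{q_j}.
\end{equation}

\smallskip\noindent{\bf Step 3}. \emph{Levels up to $l$}.
Let $Q\ne Q'$ have level $j\in[j_0,l)$, and let $v,v'$ be supported on $A\cap Q$ and $A\cap Q'$. The covariance of $\langle v,X+\eta\rangle$ and $\langle v',X+\eta\rangle$ involves only Fourier coefficients of $S_t$ outside $[-2^{j/2},2^{j/2}]^d$. By (F1), it is at most $C2^{-js/2}\|v\|\|v'\|$ in absolute value. The variances are at least $\|v\|^2$ and $\|v'\|^2$.

The function $\cL Z_Q$ is odd, hence centered, and depends only on the variables in $A\cap Q$. By (F4), for a cube $\widehat Q$ of level $j+1$,
\[
\|\cL U_{\widehat Q}\|_{L^2}^2\le(1+C2^{-js/2})\sum_{Q\text{ child of }\widehat Q}\|\cL Z_Q\|_{L^2}^2 .
\]
After enlarging $C$, this also holds for $j<j_0$, by the Cauchy--Schwarz inequality. Let $h_j$ be the maximum of $2^{-jd/2}\|\cL U_Q\|_{L^2}$ over the cubes of level $j$. Then $h_0=0$ and, by \eqref{eq:chain} and \eqref{eq:EQ},
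\[
h_{j+1}\le(1+C2^{-js/2})^{1/2}\big(h_j+a\sqrt{q_j}\big),\qquad j<l .
\]
The product of the first factors is bounded, so $h_l\le Ca\gamma$.

Now let $B$ have level $l$, and let $F=L^{-d/2}U_B$. We have $\|\nabla F\|\le1$ and $\|\cL F\|_{L^2}\le Ca\gamma$. The derivative $\partial_kF$ equals $(w_B)_k$ times the product of $\psi_j'(Y_Q)$ over the cubes $Q\ni k$ of levels $j<l$. This product lies in $[0,1]$ and, by \eqref{eq:rare}, differs from $1$ with probability at most $\sum_jq_j\le\gamma^2$. Hence $\E\|\nabla F-w_B\|^2\le\gamma^2$, and
\[
\E|\Gamma(F)-\langle\Delta w_B,w_B\rangle|\le2a\gamma .
\]
Since $F$ is odd, (F2) also gives $\|F-\langle w_B,X+\eta\rangle\|_{L^2}\le\sqrt2\gamma$. The variable $\langle w_B,X+\eta\rangle$ is centered Gaussian with variance at most $2$, so $\E\cos F\ge e^{-1}-\sqrt2\gamma$. From \eqref{eq:w} and the identity
\[
L^{-d/2}\cL Y_B=\cos(F)\,\Gamma(F)+\sin(F)\,\cL F
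\]
we conclude that
\begin{equation}\label{eq:block}
\E\,\cL Y_B\ge aL^{d/2}\Big(\frac1{5e}-C\gamma\Big),\qquad\|\cL Y_B\|_{L^2}\le CaL^{d/2}.
\end{equation}

\smallskip\noindent{\bf Step 4}. \emph{Levels from $l$ to $r$}.
Iterating \eqref{eq:chain} gives
\[
\cL Z_{Q_*}=\sum_{B\text{ of level }l}\pi_B\,\cL Y_B+\sum_{j=l}^r\ \sum_{Q\text{ of level }j}\pi_Q'E_Q .
\]
Here $\pi_B,\pi'_Q\in[0,1]$ are products of factors $\psi_i'(Y_{Q'})$, with at most one factor for each level $i$. By \eqref{eq:rare}, $\|1-\pi_B\|_{L^2}\le\gamma$. There are $R^d2^{-jd}$ cubes of level $j$, so by \eqref{eq:EQ} the double sum has $L^2$ norm at most $a\gamma R^dL^{-d/2}$. With (F3) and \eqref{eq:block},
\[
2M'(t)=\E\,\cL Z_{Q_*}\ge aR^dL^{-d/2}\Big(\frac1{5e}-C\gamma\Big).
\]
By Lemma \ref{lem:gamma}, this proves \eqref{eq:slope} for large $H$.

\smallskip\noindent{\bf Step 5}. \emph{Conclusion}.
Both $M(0)$ and $M(1)$ lie in $(-T_r/4,T_r/4)$. By \eqref{eq:slope}, $M$ can cross the levels $\pm T_r/4$ only upwards. It therefore stays between them on $[0,1]$, and integrating \eqref{eq:slope} gives $\varepsilon\ge caR^dL^{-d/2}$.
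\end{proof}

We now bound the discrepancy of the true density.

\begin{lemma}\label{lem:select}
The constants $c_0,c_1$ can be chosen so that the following holds for all large $H$ and small $\delta_0$. For each $S\in\cS$ there is an event $\mathcal E$, of probability at least $1-N^{-2}$, on which
\[
\cD(S)\le\min\{T_r/50,\ CH\delta R^d\}
\]
for all $(V,P)$ with $\delta\le\delta_0$, all $\Omega\in\cA(V,P)$, and all $x\in\R^\Lambda$ that agree with $X+\eta$ on $\Omega$.
\end{lemma}
\begin{proof}
In this proof, $C_d$ denotes constants that depend on $d$ but not on $c_0$, $c_1$ or $H$.

\smallskip\noindent{\bf Step 1}. \emph{Concentration}.
By \eqref{eq:grad}, the average of $Z_Q$ over $g$ cubes of $\cQ$ has Lipschitz constant at most $(R^d/g)^{1/2}$. The functions $Z_Q$ are determined by $(V,p,u,\theta)$, which takes at most $6N^4$ values. By (F2) and a union bound, there is an event $\mathcal E$ of probability at least $1-N^{-2}$ on which
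\begin{equation}\label{eq:conc}
\Big|\frac1g\sum_{Q\in\cG'}Z_Q(X+\eta)-M_{u,\theta}(S)\Big|^2\le\frac{C_dR^d}g\Big(\log N+\log\binom{\#\cQ}{g}\Big)
\end{equation}
for all these values and all families $\cG'\subseteq\cQ$ of any cardinality $g\ge1$.

\smallskip\noindent{\bf Step 2}. \emph{Covering the missing samples}.
For a cube $Q\subseteq\Lambda$ of side $\ell$, let $b(Q)$ be the number of boundary edges of $\Omega$ with both ends in $Q$. Join each ordered pair of points of $Q$ by the path that adjusts the coordinates one after another. Each edge lies on at most $\ell^{d+1}$ of these paths, so
\begin{equation}\label{eq:iso}
N_{Q\cap\Omega}\,N_{Q\setminus\Omega}\le\ell^{d+1}b(Q).
\end{equation}
Note also that $b(\Lambda)\le\min\{P,2d(N-V)\}\le2dp$.

Consider the dyadic cubes $Q$ that are contained in a cube of $\cG$ and satisfy $N_{Q\setminus\Omega}>\beta N_Q$. Let $Q_1,Q_2,\dots$ be the maximal ones, with sides $\ell_i=2^{j_i}$. They are disjoint and cover $(\bigcup\cG)\setminus\Omega$. If $\ell_i<R$, maximality gives $N_{Q_i\setminus\Omega}\le2^d\beta\ell_i^d=\ell_i^d/2$, and then \eqref{eq:iso} gives $b(Q_i)\ge\beta\ell_i^{d-1}/2$. Consequently
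\begin{equation}\label{eq:cover}
\sum_{i:\,\ell_i<R}\ell_i^{d-1}\le C_d\,p,\qquad\sum_i\ell_i^d\le C_d(N-V).
\end{equation}
By \eqref{eq:osc}, replacing $X+\eta$ by $x$ changes the average of $Z_Q$ over $\cG$ by at most
\[
e_\Omega:=\frac4{\#\cG}\sum_iT_{j_i}.
\]

\smallskip\noindent{\bf Step 3}. \emph{The case $N-V\le c_1N$}.
Here $m=N-V$, $\cG=\cQ$ and $\#\cG\ge2^{-d}N/R^d$. The right-hand side of \eqref{eq:conc} is then at most $C_d(\delta R^d)^2$. We have $T_{j_i}\le\lambda(\ell_i^{d-1}+\ell_i^d/R_0)$, and the first summand can be dropped when $\ell_i=R$. By \eqref{eq:cover} and \eqref{eq:R0}, $\sum_iT_{j_i}\le C_d\lambda m/R_0$. Therefore
\[
e_\Omega\le C_dT_r\frac mN\le C_d\min\Big\{c_1T_r,\ \frac{2H}{c_0}\delta R^d\Big\}.
\]

\smallskip\noindent{\bf Step 4}. \emph{The case $N-V>c_1N$}.
Here $m\ge c_1V$ and $\log(N/V)\ge c_1$, so $\delta^2\ge c_1(p/V)^d$. By \eqref{eq:R0},
\begin{equation}\label{eq:Rlarge}
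R_0\ge\frac{c_0c_1V}{2p}\ge\frac{c_0c_1^{1+1/d}}2\,\delta^{-2/d}.
\end{equation}
This exceeds $L$ if $\delta_0$ is small. Thus $1<R=R_0\le c_0m/p$, which forces $p=P$ and $RP\le c_0V$.

A point of $\Omega\setminus\bigcup\cQ$ is among the last $R-1$ points of $\Lambda$ on some coordinate line, and that line contains at least two boundary edges. So there are at most $RP/2$ such points. By \eqref{eq:iso}, a cube $Q\in\cQ\setminus\cG$ contains at most $Rb(Q)/\beta$ points of $\Omega$. For small $c_0$, it follows that
\[
\#\cG\cdot R^d\ge V-RP(1/2+1/\beta)\ge V/2 .
\]
In particular $\cG\ne\emptyset$. Using $\binom kg\le(ek/g)^g$, the right-hand side of \eqref{eq:conc} for $\cG'=\cG$ is at most
\[
C_dR^{2d}\Big(\frac{\log N}V+R^{-d}\log\frac{2eN}V\Big).
\]
By \eqref{eq:Rlarge} and $\log(N/V)\ge c_1$, this is at most $(C'\delta R^d)^2$, where $C'$ depends only on $d,c_0,c_1$. By the definition of $\cG$, all $\ell_i$ are less than $R=R_0$. Hence \eqref{eq:cover} gives
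\[
e_\Omega\le C_d\frac{\lambda pR^d}V\le C_d\min\{c_0T_r,\ H\delta R^d\}.
\]

Finally, choose $c_0,c_1$ so small that $e_\Omega\le T_r/100$ in both cases. On $\mathcal E$ we have $\cD(S)\le C\delta R^d+e_\Omega$. By \eqref{eq:Tr}, the first term is also at most $T_r/100$ when $H$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix the constants so that Lemmas \ref{lem:stable} and \ref{lem:select} apply. Given $\Omega$, it suffices to prove the bound for the pair $(V,P)$ used by the estimator, and we may assume that $\delta\le\delta_0$. On $\mathcal E$, \eqref{eq:fit} and \eqref{eq:Tr} give
\[
\max_{u,\theta}|M_{u,\theta}(\widetilde S_\Omega)-M_{u,\theta}(S)|\le2\cD(S)+\delta R^d\le\min\{T_r/20,\ C\delta R^d\}.
\]
By Lemma \ref{lem:stable},
\[
\|S-\widetilde S_\Omega\|_\infty\lesssim L^{-s}+L^{d/2}\delta\lesssim\delta^{2s/(2s+d)}.
\]
By Markov's inequality, $\P(\mathcal E^c\mid X)\le1/N$ with probability at least $1-1/N$. In that case, Jensen's inequality gives $\|S-\widehat S_\Omega\|_\infty^2\lesssim\delta^{4s/(2s+d)}+1/N$ for every $\Omega$. The last term can be absorbed because $\delta^2\ge1/N$.
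\end{proof}

Since the loss is bounded by $1$, the upper bound in Theorem \ref{thm:main} follows.

\subsection{Proof of lower bounds}
Assume \eqref{eq:slack}. Let $\Lambda_0=\{0,\dots,n_0-1\}^d$, where $n_0=\min\{n,\lceil(2V)^{1/d}\rceil\}$, and let $N_0=n_0^d$. Then
\begin{equation}\label{eq:L0}
V+m\le N_0\le2^{d+1}V,\qquad N_{\partial\Lambda_0}\le P/2,\qquad m/p\le V^{1/d}\le n_0 .
\end{equation}
For $x,y\in\R^{\Lambda_0}$, define
\[
\rho(x,y)=\min\Big\{\frac{2N_{\partial D}}p+\frac{N_D}m:\ D\subseteq\Lambda_0,\ x=y\text{ on }\Lambda_0\setminus D\Big\}.
\]
Cardinality and perimeter are subadditive, so $\rho$ is a bounded metric. It is lower semicontinuous, because its sublevel sets are finite unions of subspaces. By \eqref{eq:L0}, if $\rho(x,y)\le1$, then $x$ and $y$ agree on a domain $\Lambda_0\setminus D\in\cA(V,P)$.

We use the Kantorovich--Rubinstein theorem for lower semicontinuous metrics \cite[Theorem 1.14]{villani}. It says that the minimum of $\E\rho(X^+,X^-)$ over the couplings of two laws equals the supremum of $\E F(X^+)-\E F(X^-)$ over measurable functions $F$ that are $1$-Lipschitz for $\rho$.

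Set $\kappa'=m/p$ if $d=1$, and $\kappa'=\kappa$ otherwise.

\begin{lemma}\label{lem:cov}
Let $G$ be a standard Gaussian vector in $\R^{\Lambda_0}$, and let $F$ be measurable and $1$-Lipschitz for $\rho$. Then, for every $\mu\in\R^{\Lambda_0}$,
\[
|\E\{F(G)\langle\mu,G\rangle\}|\lesssim\frac{\sqrt{N_0}\,\|\mu\|}{p\sqrt{\kappa'}} .
\]
\end{lemma}
\begin{proof}
\noindent{\bf Step 1}. \emph{A single scale}.
For $\ell=2^j\le m/p$, a \emph{cell of level $j$} is a nonempty intersection of $\Lambda_0$ with a dyadic cube of level $j$. There are at most $2^dN_0/\ell^d$ such cells. Changing the variables in a cell $Q$ changes $F$ by at most $C\ell^{d-1}/p$. If $v_Q$ is a centered function of $G_{|Q}$, it is independent of $F(\chi_{\Lambda_0\setminus Q}G)$, and therefore
\begin{equation}\label{eq:cell}
|\E\{F(G)v_Q\}|\lesssim\frac{\ell^{d-1}}p\,\E|v_Q| .
\end{equation}
Summing over the cells of level $j$ and applying the Cauchy--Schwarz inequality,
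\begin{equation}\label{eq:level}
\Big|\E\Big\{F(G)\sum_Qv_Q\Big\}\Big|\lesssim\frac{\ell^{d/2-1}\sqrt{N_0}}p\,\Big\|\sum_Qv_Q\Big\|_{L^2}.
\end{equation}
Take $v_Q=\langle\mu_Q,G\rangle$, where $\mu_Q=\chi_Q\mu$. The choice $\ell\asymp m/p$ proves the lemma for $d=1$. The choice $\ell=1$ proves it for $d\ge3$, and for $d=2$ when $m/p<16$.

\smallskip\noindent{\bf Step 2}. \emph{Decomposition in the plane}.
Let $d=2$, $J=\lfloor\log_2(m/p)\rfloor\ge4$ and $t=\sqrt{\log J}\asymp\sqrt\kappa$. By homogeneity, it suffices to prove the bound $CN_0/(pt)$ when $\|\mu\|^2\le N_0$. The entries of $\mu$ that exceed $t$ in modulus have $\ell^1$ norm at most $N_0/t$. They are handled by \eqref{eq:cell} with $\ell=1$. So we may also assume that $\max_k|\mu_k|\le t$.

For a standard normal variable $g$, let
\[
b=\E\{|g|\chi_{\{|g|>t\}}\}=\sqrt{2/(\pi J)},\qquad\tau(g)=b^{-1}\operatorname{sign}(g)\chi_{\{|g|>t\}} .
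\]
Then $\E\{g\tau(g)\}=1$, $\E|\tau(g)|\le1/t$ and $\E\tau(g)^2\le1/(tb)\le2\sqrt J$. The function $\tau_0(g)=\tau(g)-g$ is odd and orthogonal to $g$, so its Hermite expansion contains only degrees $\ge3$. If $g,g'$ are jointly Gaussian and standard with correlation $\varrho$, it follows that
\begin{equation}\label{eq:hermite}
|\E\{\tau_0(g)\tau_0(g')\}|\le2\sqrt J\,|\varrho|^3 .
\end{equation}

Call a cell $Q$ of level $j\in\{1,\dots,J\}$ \emph{active} if $\|\mu_Q\|\ge2^j/t$. For active cells set $g_Q=\langle\mu_Q,G\rangle/\|\mu_Q\|$ and $w_Q=\|\mu_Q\|\tau_0(g_Q)$. For the others set $w_Q=0$. With $v_Q=\langle\mu_Q,G\rangle+w_Q$, we have
\begin{equation}\label{eq:decomp}
\langle\mu,G\rangle=\frac1J\sum_{j=1}^J\ \sum_{Q\text{ of level }j}v_Q-\frac1J\sum_{j=1}^J\ \sum_{Q\text{ of level }j}w_Q .
\end{equation}

\smallskip\noindent{\bf Step 3}. \emph{The two sums}.
Whether or not $Q$ is active, $\E|v_Q|\le(\|\mu_Q\|+2^j)/t$. By \eqref{eq:cell} and the Cauchy--Schwarz inequality, for each $j$,
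\[
\sum_{Q\text{ of level }j}|\E\{F(G)v_Q\}|\lesssim\frac1{pt}\sum_{Q\text{ of level }j}2^j(\|\mu_Q\|+2^j)\lesssim\frac{N_0}{pt}.
\]
This bounds the contribution of the first term of \eqref{eq:decomp}.

In the second term, disjoint cells give independent centered variables. If $Q\subseteq Q'$ are active and have levels $j\le j'$, the correlation of $g_Q$ and $g_{Q'}$ is $\varrho=\|\mu_Q\|/\|\mu_{Q'}\|\le t^22^{j-j'}$. By \eqref{eq:hermite},
\[
|\E\{w_Qw_{Q'}\}|\le2\sqrt J\,\|\mu_Q\|^2\varrho^2\le2\sqrt J\,t^4\,4^{j-j'}\|\mu_Q\|^2 .
\]
Summing over $j'$, $Q$ and $j$ shows that the second term has squared $L^2$ norm at most $Ct^4J^{-1/2}N_0$. Group its summands according to the cell of level $J$ that contains them, and apply \eqref{eq:level}. Its contribution is at most $CN_0t^2J^{-1/4}/p\lesssim N_0/(pt)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Let
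\[
\epsilon_1^2=\kappa'(p/V)^2,\qquad\epsilon_2^2=(p/V)^d\log(N/V),\qquad\epsilon_3^2=(\log N)/V .
\]
As $\kappa'\ge\kappa$, it suffices to show that $\cR(V,P)\gtrsim\min\{1,\epsilon_i\}^{4s/(2s+d)}$ for $i=1,2,3$.

\smallskip\noindent{\bf Step 1}. \emph{Reduction to a shift of the mean}.
Fix a smooth even function $\varphi$ supported in $\{\|\xi\|<1/8\}$, with $0\le\varphi\le1=\varphi(0)$. For $L\ge1$, let $\varphi_L$ be the $\Z^d$-periodization of $\varphi(L\,\cdot)$. Given $0<\epsilon\le1$, take $L=\epsilon^{-2/(2s+d)}$ and
\[
f=\alpha L^{-s}\big(\varphi_L-\varphi_L(\cdot-e_1/2)\big),\qquad S_\pm=\tfrac12\pm f,
\]
where $e_1=(1,0,\dots,0)$ and $\alpha\le1/4$ is a small positive constant. Then $S_\pm\in\cS$, $\|f\|_2\le\alpha\epsilon$ and $\|f\|_\infty=\alpha\epsilon^{2s/(2s+d)}$.

Suppose that processes $X^\pm$ with these densities can be coupled so that, with probability at least $1/2$, they agree on some $\Omega\in\cA(V,P)$. On that event, any estimator gives the same output $\widehat S_\Omega$ for both, so the two maxima in \eqref{eq:risk} add up to at least $2\|f\|_\infty^2$. Hence
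\begin{equation}\label{eq:two}
\cR(V,P)\ge\tfrac12\|f\|_\infty^2\gtrsim\epsilon^{4s/(2s+d)}.
\end{equation}

Since $f(\cdot+e_1/2)=-f$, the Fourier coefficients of $f$ vanish at the indices with even first coordinate. Split $\Lambda=\Lambda_e\cup\Lambda_o$ according to the parity of the first coordinate. The covariance of $X^\pm_{|\Lambda}$ then has the form
\[
\begin{pmatrix}I/2&\pm\mathsf B^{\top}\\ \pm\mathsf B&I/2\end{pmatrix},
\]
where $\mathsf B$ has spectral norm at most $1/4$ and rows of norm at most $\|f\|_2$. Take independent vectors $\zeta\sim\mathcal N(0,I/2)$ on $\Lambda_e$, $G'\sim\mathcal N(0,I/4-2\mathsf B\mathsf B^\top)$ on $\Lambda_o$, and $G\sim\mathcal N(0,I)$ on $\Lambda$. Let $\mu=4\mathsf B\zeta$ on $\Lambda_o$ and $\mu=0$ on $\Lambda_e$. Comparing covariances, we may realize the two processes as
\begin{equation}\label{eq:rep}
X^\pm=\zeta\ \text{ on }\Lambda_e,\qquad X^\pm=G'+\tfrac12(G\pm\mu)\ \text{ on }\Lambda_o .
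\end{equation}
Moreover, $\E\mu_k^2\le8\alpha^2\epsilon^2$ for every $k$.

\smallskip\noindent{\bf Step 2}. \emph{Cutting holes}.
Let $\epsilon=\min\{1,\epsilon_1\}$, and let $F$ be measurable and $1$-Lipschitz for $\rho$. Condition on $(\zeta,G')$. By \eqref{eq:rep}, $F(X^\pm_{|\Lambda_0})=F_1(G\pm\mu)$, where all vectors are now restricted to $\Lambda_0$ and $F_1$ is again $1$-Lipschitz for $\rho$. Differentiating the Gaussian density gives
\[
\E F_1(G+\mu)-\E F_1(G-\mu)=\int_{-1}^1\E\{F_1(G+v\mu)\langle\mu,G\rangle\}\,dv .
\]
Since $\rho$ is translation invariant, Lemma \ref{lem:cov} applies to the integrand. Averaging over $(\zeta,G')$ and using \eqref{eq:L0},
\[
\E F(X^+_{|\Lambda_0})-\E F(X^-_{|\Lambda_0})\lesssim\frac{N_0\,\alpha\epsilon}{p\sqrt{\kappa'}}\lesssim\alpha .
\]
For small $\alpha$, there is thus a coupling with $\E\rho(X^+_{|\Lambda_0},X^-_{|\Lambda_0})\le1/2$. With probability at least $1/2$ the distance is at most $1$, and \eqref{eq:two} follows.

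\smallskip\noindent{\bf Step 3}. \emph{Keeping cubes}.
Let $C_0$ be a large constant. If $N/V\le C_0$, then $\log(N/V)\le C_0m/V$. In that case $\epsilon_2^2\le C_0\epsilon_1^2$, and Step 2 gives the claim for $i=2$. So assume that $N/V>C_0$, and let $\epsilon=\min\{1,\epsilon_2\}$.

Set $\ell=\lceil4dV/P\rceil$ and $J=\lceil V/\ell^d\rceil$. Then $\ell\le5dV/p$. By \eqref{eq:slack} we also have $\ell^d\le V$, so $J\le2V/\ell^d$. Any union of $J$ disjoint cubes of side $\ell$ in $\Lambda$ has perimeter at most $4dV/\ell\le P$, and thus belongs to $\cA(V,P)$.

Fix $\lfloor n/\ell\rfloor^d\ge2^{-d-1}JN/V$ disjoint cubes of side $\ell$ in $\Lambda$. For small $\alpha$, each of them satisfies $\E\|\mu_Q\|^2\le\frac1{16}\log(N/V)$. By Markov's inequality, with probability at least $3/4$, at least half of them satisfy $\|\mu_Q\|^2\le\frac12\log(N/V)$.

Given $(\zeta,G')$, replace the pair $G\pm\mu$ in \eqref{eq:rep} by a maximal coupling of $\mathcal N(\mu_Q,I)$ and $\mathcal N(-\mu_Q,I)$ on each cube, independently over the cubes. The laws of $X^\pm$ do not change. The two processes now agree on $Q$ with conditional probability at least $\P(|g|>\|\mu_Q\|)\ge ce^{-\|\mu_Q\|^2}$, where $g$ is standard normal.

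On the event above, the number of cubes of agreement is a sum of conditionally independent indicators, with mean at least $cJ\sqrt{N/V}\ge16J$ if $C_0$ is large. By Chebyshev's inequality, this number is at least $J$ with conditional probability at least $3/4$. Since $(3/4)^2>1/2$, \eqref{eq:two} follows.

\smallskip\noindent{\bf Step 4}. \emph{Sampling error}.
If $V<\sqrt N$, then $m=V$ and $p\ge V^{1-1/d}$. Hence $\epsilon_3^2\le2\epsilon_2^2$, and Step 3 gives the claim for $i=3$.

Otherwise $V\ge2$ and $\log V\asymp\log N$. We use the fixed domain $\Lambda_0\in\cA(V,P)$. Let $L=\lceil(V/\log V)^{1/(2s+d)}\rceil\ge2$, $f_0=0$, and
\[
f_j=\alpha L^{-s}\Big(\varphi_L\big(\cdot-\tfrac j{4L}e_1\big)+\varphi_L\big(\cdot+\tfrac j{4L}e_1\big)\Big),\qquad1\le j\le L .
\]
For small $\alpha$, the densities $\frac12+f_j$ belong to $\cS$, and their mutual uniform distances equal $\alpha L^{-s}$. Let $\P_j=\mathcal N(0,I/2+\mathsf B_j)$ be the corresponding laws on $\Lambda_0$. The matrices $\mathsf B_j$ are positive semidefinite, and $y-\log(1+y)\le y^2/2$ for $y\ge0$. The Kullback--Leibler divergences therefore satisfy
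\[
\mathrm{KL}(\P_j,\P_0)\le\operatorname{trace}(\mathsf B_j^2)\le N_0\|f_j\|_2^2\lesssim\alpha^2\log V\lesssim\alpha^2\log L .
\]
For small $\alpha$ they are at most $\frac1{10}\log L$. Under this condition, Fano's lemma \cite[Theorem 2.7]{tsy} bounds the mean squared error from below by a constant times the squared separation. Thus $\cR(V,P)\gtrsim L^{-2s}\gtrsim\min\{1,\epsilon_3\}^{4s/(2s+d)}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:outliers}]
Take $V=N-m$ and $P=d2^{d+2}N$. Then the perimeter constraint is void, $p=m$, and $\delta^2\asymp(\log N)/N+m^2/N^2$. Replacing the missing samples by zeros produces an admissible $y$, so the lower bound follows from Theorem \ref{thm:main}.

For the upper bound, we may assume that $m\le c_1N$ and $\delta\le\delta_0$, since otherwise the claimed rate is of order one. Then $\cG=\cQ$ does not depend on $\Omega$, so \eqref{eq:fit} can be carried out with $x=y+\eta$. Lemma \ref{lem:select} applies with $\Omega=\{k\in\Lambda:y_k=X_k\}$, and we conclude as in the proof of Theorem \ref{thm:upper}.
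\end{proof}

\subsection{Proof of the lower bound for multi-tapering}
\begin{proof}[Proof of Proposition \ref{prop:mt}]
Let $\cR^{\mathrm{mt}}$ denote the risk in question, and let $K_0=NW^2$, which is an integer.

\smallskip\noindent{\bf Step 1}. \emph{The full square}.
Take $\Omega=\Lambda$. If $S\equiv1$, then $\widehat S^{\mathrm{mt}}_\Lambda(0)$ has variance $2/K_0$. For general $S$, its mean is the integral of $S$ against the spectral window, that is, the average of the squared moduli of the Fourier transforms of the tapers. This window is a probability density, and by Bessel's inequality it is at most $N/K_0=W^{-2}$. For $S(\xi)=c(2-\cos2\pi\xi_1-\cos2\pi\xi_2)$, the bias at $0$ is therefore $\gtrsim W^2$. Hence
\begin{equation}\label{eq:mt1}
\cR^{\mathrm{mt}}\gtrsim\frac1{NW^2}+W^4 .
\end{equation}
We may thus assume that $W$ is smaller, and $PW^2$ larger, than any prescribed constants.

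\smallskip\noindent{\bf Step 2}. \emph{The tapers}.
Order eigenvalues decreasingly, starting from index $1$. In dimension one, for an interval of length $n$ with $nW\in\mathbb N$ and $W<1$, the concentration eigenvalues satisfy $\lambda_{nW}\ge1/2\ge\lambda_{nW+1}$; see \cite{zw} and also \cite{krd}. Taking tensor products gives $\lambda_{K_0}(\cT_\Lambda)\ge1/4$ and $\lambda_{K_0+1}(\cT_\Lambda)\le1/2$.

Let $\Omega=\Lambda\setminus D$ with $D\subseteq\Lambda$, and let $\nu=N_DW^2$, so that $K_0-\nu\le K\le K_0$. The nonzero eigenvalues of $\cT_\Omega$ are those of $\cP\chi_\Omega\cP\le\cP\chi_\Lambda\cP$. Hence the differences $\lambda_i(\cT_\Lambda)-\lambda_i(\cT_\Omega)$ are nonnegative, and comparing traces shows that they add up to $\nu$. It follows that at most $\nu$ eigenvalues of $\cT_\Omega$ beyond the first $K$ exceed $1/2$, and that at most $8\nu$ of the first $K$ are less than $1/8$. Thus
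\begin{equation}\label{eq:mt2}
2\cT_\Omega-I-\Pi_1\le\Pi_\Omega\le8\cT_\Omega+\Pi_2,
\end{equation}
where $\Pi_1$ and $\Pi_2$ are orthogonal projections of ranks at most $\nu$ and $8\nu$.

\smallskip\noindent{\bf Step 3}. \emph{The selection rule}.
Let $h=\lceil C_2/W\rceil$, where the absolute constant $C_2$ is so large that $\|\cP\chi_B\|^2\ge0.9h^2$ for every square $B$ of side $h$. Let $J=\lfloor P/(8h^2)\rfloor\ge1$, and fix disjoint squares $B_1,\dots,B_J\subseteq\Lambda$ of side $h$. Let $S\equiv1$, and draw uniform signs $\varsigma_1,\dots,\varsigma_J$, independent of each other and of $X$. For a large absolute constant $z$, remove the set
\[
D=\bigcup_{i=1}^J\{k\in B_i:\varsigma_iX_k<-z\}.
\]
Then $N_D\le P/8$ and $N_{\partial\Omega}\le4n+P/2$, so $\Omega=\Lambda\setminus D\in\cA(V,P)$.

Let $q=\P(g<-z)$ and $b=\E\{g\mid g\ge-z\}>0$ for a standard normal $g$, and let $\chi_i=\chi_{B_i\setminus D}$. The variables $\varsigma_iX_k$ with $k\in B_i$ are independent and standard normal, and they are independent of the signs. Therefore
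\[
\E\{X_{|\Omega}X_{|\Omega}^\top\mid D\}-I\ge b^2\sum_i\chi_i\chi_i^\top-\operatorname{diag}\Big(\sum_i\chi_i\Big).
\]
We multiply by $\Pi_\Omega$, take traces, and apply \eqref{eq:mt2}. The vectors $\chi_i$ are orthogonal with norms at most $h$, the diagonal entries of $\cT_\Omega$ equal $W^2$, and $\nu\le Jh^2W^2$. We obtain
\[
\E\{K(\widehat S^{\mathrm{mt}}_\Omega(0)-1)\mid D\}\ge b^2\Big(\sum_i\big(2\|\cP\chi_i\|^2-h^2\big)-h^2\nu\Big)-16Jh^2W^2 .
\]
Now $\|\cP\chi_i\|^2\ge0.9h^2-2hN_{D\cap B_i}^{1/2}$ and $\E N_{D\cap B_i}=qh^2$. Hence
\[
\E\{K(\widehat S^{\mathrm{mt}}_\Omega(0)-1)\}\ge Jh^2\Big(b^2\big(0.8-4\sqrt q-qh^2W^2\big)-16W^2\Big).
\]
Since $hW\le C_2+1$, we can fix $z$ so that the inner parenthesis is at least $1/2$. For small $W$, the right-hand side is then $\gtrsim Jh^2\gtrsim P$. As $K\le NW^2$, it follows that $\cR^{\mathrm{mt}}\gtrsim P^2/(N^2W^4)$. By \eqref{eq:mt1}, also $\cR^{\mathrm{mt}}\gtrsim W^4$. The geometric mean of these two bounds is $P/N$.
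\end{proof}

\end{document}
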